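\documentclass[reqno,10pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propos}[thm]{Proposition}
\newtheorem{rema}{Remark}[section]
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\QED{\hfill$\square$\vskip 3mm}

\begin{document}

\title{A Short Proof of the Waiting Time Limit for the\\
LIFO M/M/1 Queue with Constant Patience
\footnotetext{AMS classification: Primary 60K25; secondary 60F05, 60C05}
\footnotetext{Key words and phrases: M/M/1 queue, last in first out,
impatience, time reversal, Catalan numbers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\begin{minipage}{10.8cm}
{\bf Abstract}: Consider an M/M/1 queue, started with one customer, in which
service is non-preemptive {\it last in first out} and a customer gives up after
waiting for a fixed time $T\in(0,\infty]$. A theorem of Wang and Wu gives the
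limit law of $W_n$, the waiting time of the $n$-th served customer, for all
arrival and service rates. We prove it by an elementary count. Once the idle
periods are cut out and time is read backwards from the start of a service, the
law of $W_n$ is given exactly by the first $n$ terms of a Bessel series, and the
limit follows by monotone convergence. No renewal limit theorem, busy period
formula or Laplace transform is used, and the constants in the limit law are
obtained in closed form.
\end{minipage}\end{center}

\vskip 5mm
\section{Introduction and statement of the results}

Oliveira and Barab\'asi \cite{OB} observed that the times Darwin and Einstein
took to answer their letters are close to a power law with exponent $3/2$.
Motivated by this, Wang and Wu \cite{WW} studied a correspondent who always
turns to the newest letter and discards the letters that have grown too old. They
found the limiting response time, whose density carries the exponent $3/2$
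without an exponential factor when the arrival and service rates agree. The
purpose of this note is to give a short and self-contained proof of their theorem.

The model is a queue with impatient customers in the sense of Barrer \cite{B}.
Customers $1,2,\dots$ arrive according to a Poisson process with rate $\lambda>0$,
and customer $0$ arrives at time $0$ to an empty system. There is one server. The
lengths $Y_1,Y_2,\dots$ of the successive services are exponential with parameter
$\mu>0$, independent of each other and of the arrivals. A service is never
interrupted, and when it ends the server takes the waiting customer who came
last. A waiting customer is lost as soon as he has waited longer than $T$, where
$0<T\leq\infty$ is fixed. We write $\rho=\lambda/\mu$.

For patient customers, the link between this discipline and the busy period is
classical, see Vaulot \cite{V}, Wishart \cite{Wi} and Riordan \cite{R}.
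Steady-state analyses of last in first out queues with time-outs or abandonment
include \cite{DH,J}.

Number the served customers $0,1,2,\dots$ in the order in which they are served,
and let $W_n$ be the waiting time of the $n$-th, so that $W_0=0$. Let $D_n$ be
the waiting time of the $n$-th customer to {\it arrive}, with $D_n=\infty$ if he
is never served. As in \cite{WW}, put
$$\tau=\inf\{n\geq 1:D_n=0\},\qquad M=\E(\tau)\in[1,\infty],$$
with the conventions $\inf\emptyset=\infty$, $1/\infty=0$ and $1/0=\infty$. Let
$$I_1(t)=\sum_{m=0}^\infty\frac{(t/2)^{2m+1}}{m!\,(m+1)!},\qquad
f_\rho(t)=\sqrt{\rho\vee\rho^{-1}}\;\frac1t\;e^{-(\lambda+\mu)t}
I_1(2t\sqrt{\lambda\mu}),\quad t>0,$$
and
\begin{equation}\label{hm}
h_m(t)=\frac{\lambda^{m+1}\mu^m\,t^{2m}}{m!\,(m+1)!}\,e^{-(\lambda+\mu)t},
\qquad m\geq 0.
\end{equation}
Since $\rho\sqrt{\rho\vee\rho^{-1}}/(\rho\vee1)=\sqrt\rho$, inserting the series
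of $I_1$ gives
\begin{equation}\label{H}
H(x):=\frac{\rho}{\rho\vee1}\int_0^xf_\rho(t)\,dt
=\sum_{m=0}^\infty\int_0^xh_m(t)\,dt,\qquad 0\leq x\leq\infty .
\end{equation}

Our starting point is that the partial sums of this series give the law of $W_n$.

\begin{propos}\label{p1}
Let $\lambda,\mu>0$ and $0<T\leq\infty$. For all $n\geq0$ and $0\leq x\leq T$,
\begin{equation}\label{exact}
\P(0<W_n\leq x)=\sum_{m=0}^{n-1}\int_0^xh_m(t)\,dt .
\end{equation}
\end{propos}

From this we deduce Theorem 1.2 of \cite{WW}, together with the values of its
constants.

\begin{thm}\label{th1}
Let $\lambda,\mu>0$ and $0<T\leq\infty$. Then $W_n$ converges in distribution to
a finite random variable $W_T$ with $0\leq W_T\leq T$, whose distribution function is
\begin{equation}\label{main}
F_T(x)=\frac1{C(T)}\left[\frac1M+\frac1{\rho\vee1}\Big(1-\frac1M\Big)
\int_0^xf_\rho(t)\,dt\right],\qquad 0\leq x\leq T,
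\end{equation}
where $C(T)$ is the normalizing constant. Moreover, with $u=1-H(T)$,
\begin{equation}\label{const}
M=1+\frac\rho u,\qquad C(T)=\frac1{u+\rho},\qquad
F_T(x)=u+H(x)\quad(0\leq x\leq T).
\end{equation}
\end{thm}

\begin{rema}\rm
The proof in \cite{WW} follows an arriving customer forwards in time. It shows
that $M<\infty$ for finite $T$, obtains $\P(D_n=0)\to1/M$ from the ergodic theorem
for an auxiliary Markov chain (from birth-death theory if $T=\infty$), and quotes
the law and the Laplace transform of the M/M/1 busy period. We look backwards from
the start of a service instead. None of these steps is then needed, and one
argument covers all $\lambda$, $\mu$ and $T$. It uses only the basic properties of
the Poisson process and the number of balanced words of parentheses.
\end{rema}

\begin{rema}\rm
The limit computed in \cite{WW} is that of the law of $D_n$ given that customer
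$n$ is served. For fixed $n$ this is in general not the law of $W_n$, which we
treat directly. The two limits agree, as we check in Remark~\ref{cond}.
\end{rema}

The devices that we combine are classical. Reversing time to obtain a monotone
limit goes back to Lindley \cite{Li} and Loynes \cite{Lo}. For path counting in
busy periods, see Tak\'acs \cite{T} and Draief and Mairesse \cite{DM}. The last
zero decomposition (\ref{last}) is a standard identity for recurrent events
\cite[Chapter XIII]{F}. We claim no priority for the steady-state values
(\ref{const}); our contribution is the route through Proposition~\ref{p1}.

\vskip 5mm
\section{Proofs}

We first describe the queue by a stack of cards, and then prove
Proposition~\ref{p1} and Theorem~\ref{th1}. Ties between arrival times and ends
of services have probability zero and are ignored.

By the $k$-th {\it block} we mean the service length $Y_k$ together with the
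arrival times strictly inside that service, measured from its start. By the strong
Markov property of the arrival process at the starts of services, the blocks are
i.i.d., and given $Y_k$ the arrivals of the $k$-th block are Poisson with rate
$\lambda$ on $(0,Y_k)$. Lay the blocks end to end. In other words, cut out every
idle period, along with the arrival that ends it. On this new time axis the $n$-th
served customer enters service at
$$s_n=Y_1+\dots+Y_n\qquad(s_0=0),$$
and the remaining arrivals form a Poisson process $\Pi$ with rate $\lambda$,
independent of $(s_n)$. Nobody waits during an idle period, so the waiting times
are unchanged.

Start with an empty stack. At each point of $\Pi$ put a card for the new customer
on top, and at each $s_k$, $k\geq1$, remove the top card if there is one. The card
of a lost customer is left where it is, so these rules do not involve $T$.
Measuring ages on the new axis, we claim that at all times
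\begin{center}\it
the waiting customers are those with a card of age at most $T$ in the stack.
\end{center}
This is clearly preserved by arrivals and by losses. At time $s_k$, if the top
card has age at most $T$, its owner is the newest waiting customer, and he enters
service as his card is removed. Otherwise, since the top card is the youngest, the
stack has no card of age at most $T$ and nobody is waiting, either before or after
the removal. This proves the claim. In the second case the system empties and the
next customer is served at once. Hence, for $n\geq1$,
\begin{equation}\label{stack}
W_n=\begin{cases}
t,&\text{if a card of age $t\leq T$ is removed at $s_n$};\\
0,&\text{otherwise}.
\end{cases}
\end{equation}

\vskip 2mm
{\it Proof of Proposition~\ref{p1}.} The case $n=0$ is trivial, so let $n\geq1$.
Write ``('' at each point of $\Pi$ and ``)'' at each $s_k$, $k\geq1$. A card put
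down at time $a<s_n$ is on top just before $s_n$ if and only if the word written in
$(a,s_n)$ is {\it balanced}: it has the same number $m$ of both symbols, and no
initial segment has more ``)'' than ``(''. Necessarily $m\leq n-1$. The number of
balanced words with $m$ pairs is the Catalan number $(2m)!/(m!\,(m+1)!)$.

Now look backwards from $s_n$. The distances to $s_{n-1},\dots,s_0$ are the partial
sums of $Y_n,\dots,Y_1$, so they are the first $n$ points of a Poisson process with
rate $\mu$. Given these, the distances to the earlier points of $\Pi$ are Poisson
with rate $\lambda$ on $(0,s_n)$. Thus we see two independent Poisson processes with
rates $\mu$ and $\lambda$, stopped at the $n$-th point of the former.

Fix a balanced word with $m\leq n-1$ pairs. To say that this word, preceded by
``('', stands immediately before $s_n$ is to prescribe the types of the first $2m+1$
points that we see. Of these, $m+1$ have rate $\lambda$ and $m$ have rate $\mu$;
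since $m<n$, the stopping plays no role. The density for finding these points at
distances $0<t_1<\dots<t_{2m}<t$ is $\lambda^{m+1}\mu^me^{-(\lambda+\mu)t}$, and $t$
is then the age of the card removed at $s_n$. Integrating out $t_1,\dots,t_{2m}$ and
summing over the balanced words with $m$ pairs, we get
$$\frac{(2m)!}{m!\,(m+1)!}\cdot\frac{t^{2m}}{(2m)!}\cdot
\lambda^{m+1}\mu^me^{-(\lambda+\mu)t}=h_m(t).$$
Different words give disjoint events, because at most one card is removed at $s_n$.
By (\ref{stack}), summing over $m\leq n-1$ and integrating over $0<t\leq x$ gives
(\ref{exact}).\QED

Since $0\leq W_n\leq T$, Proposition~\ref{p1} and (\ref{H}) show that
\begin{equation}\label{un}
u_n:=\P(W_n=0)=1-\P(0<W_n\leq T)\ \downarrow\ 1-H(T)=u\qquad(n\to\infty).
\end{equation}
In particular $u\geq0$. The next lemma serves only to express the limit in terms of
$M$.

\begin{lemma}\label{l1}
For $\lambda,\mu>0$ and $0<T\leq\infty$, we have $M=1+\rho/u$.
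\end{lemma}

{\it Proof.} Let $\sigma=\inf\{n\geq1:W_n=0\}$. The event $\{W_j=0\}$ depends only
on the first $j$ blocks, and on this event the queue starts afresh with the later
blocks. Splitting according to the position $n-k$ of the last zero among
$W_0,\dots,W_n$, we obtain
\begin{equation}\label{last}
1=\sum_{k=0}^nu_{n-k}\,\P(\sigma>k).
\end{equation}
Let $n\to\infty$ and use (\ref{un}). If $\E(\sigma)=\sum_{k\geq0}\P(\sigma>k)$ is
finite, dominated convergence gives $u\,\E(\sigma)=1$. If it is infinite, the bound
$u_{n-k}\geq u$ forces $u=0$. In both cases $\E(\sigma)=1/u$.

Let $A_k$ be the number of arrivals in the $k$-th block, so that
$\E(A_k)=\lambda\E(Y_k)=\rho$. The customers $i$ with $1\leq i<\tau$ are exactly
those who arrive in the first $\sigma$ blocks, also when $\sigma=\infty$. The event
$\{\sigma\geq k\}$ depends only on the first $k-1$ blocks, so it is independent of
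$A_k$. Therefore
$$M=1+\sum_{k\geq1}\E\big(A_k{\bf 1}_{\{\sigma\geq k\}}\big)
=1+\rho\,\E(\sigma)=1+\frac\rho u .$$
\QED

{\it Proof of Theorem~\ref{th1}.} By (\ref{exact}), (\ref{H}) and (\ref{un}),
$$\P(W_n\leq x)\longrightarrow u+H(x)=:F_T(x),\qquad 0\leq x\leq T.$$
This limit is continuous and increasing, and tends to $u+H(T)=1$ as $x\uparrow T$,
whether or not $T$ is finite. Extended by $0$ for $x<0$ and by $1$ for $x>T$, it is
thus a distribution function, and $W_n$ converges in distribution. By
Lemma~\ref{l1}, $1/M=u/(u+\rho)$ and $1-1/M=\rho/(u+\rho)$. So, by (\ref{H}), the
bracket in (\ref{main}) equals $(u+H(x))/(u+\rho)$. This proves (\ref{main}) and
(\ref{const}).\QED

\begin{rema}\label{cond}\rm
Although it is not needed above, the conditional form of the theorem,
$\P(D_n\leq x\mid D_n<\infty)\to F_T(x)$, follows by the same means. Return to the
original time axis, and let each ring of an independent Poisson clock with rate
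$\mu$ end the service in progress, if there is one. Put $\pi_n=\P(D_n=0)$.

Run a second queue with the same arrivals and rings, but without customer $0$. At
all times, whoever waits in the second queue also waits in the first, and the second
server is busy only if the first is. Arrivals and losses clearly preserve this. So
does a ring: the second server stays busy only if somebody was waiting in both
queues, and if the customer taken by the first server was waiting in the second
queue, he was the newest there too. Hence $\pi_n\leq\pi_{n-1}$. The argument of
(\ref{last}), with $D_n$ and $\tau$ in place of $W_n$ and $\sigma$, then gives
$\pi_n\downarrow1/M$.

As noted in \cite{WW}, a customer who finds the server busy waits for an ordinary
busy period, unless it exceeds $T$, because no later customer can be lost before
him. In our terms, he waits for a balanced word followed by ``)''. The count in the
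proof of Proposition~\ref{p1}, read forwards, with one factor $\lambda$ replaced by
$\mu$ and no bound on $m$, gives
$$\P(D_n\leq x)=\pi_n+(1-\pi_n)\frac{H(x)}\rho\longrightarrow\frac{u+H(x)}{u+\rho}$$
for finite $x\in[0,T]$. Likewise
$\P(D_n<\infty)=\pi_n+(1-\pi_n)H(T)/\rho\to1/(u+\rho)$, and the quotient tends to
$F_T(x)$.
\end{rema}

\vskip 5mm
\end{document}
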